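# Robust Non-Transportability – A Sharp Threshold of $2^z+1$ States for $z$ Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a causal effect can be computed from heterogeneous observations and experiments is decided by the g-transportability criterion of Lee, Correa, and Bareinboim (2020). Their impossibility proof uses variables that gain bits as datasets are added. In this paper, we determine exactly how many states are needed for that impossibility to be substantial in every diagram. We consider strictly positive semi-Markovian models in which each observed variable has $q\ge2$ states. The *ambiguity* of an effect is the supremum of the total variation distance between its values in two models that agree on all $z\ge1$ available datasets. If $q\ge 2^z+1$, every non-g-transportable effect, conditional or not, has ambiguity 1. If $q\le 2^z$, there are non-g-transportable effects whose ambiguity is, for fixed $z$, exponentially small in the size of the diagram. If $q\le2^{z-1}$, a diagram with $O(z^3)$ variables already has ambiguity at most $2^{-z}$. In particular, with ternary variables, two experiments can each leave ambiguity 1 and jointly determine the effect to any prescribed precision, although the criterion still fails.

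## 1 Introduction

A scientist who combines several studies usually knows how many values each variable can take, and is usually content with an answer that is accurate to a few decimal places. The graphical theory of data fusion (Pearl 2000; Bareinboim and Pearl 2016) uses neither fact. It asks whether an effect is determined exactly, whatever the state spaces may be.

That question has been answered for a single observational distribution (Tian 2002; Shpitser and Pearl 2006a; 2006b), for arbitrary experiments (Lee, Correa, and Bareinboim 2019), and for conditional effects across heterogeneous domains (Lee, Correa, and Bareinboim 2020, henceforth LCB). When LCB's algorithm GTR fails, they exhibit two models that agree on the data and disagree on the effect. A variable in these models carries one bit for each *hedgelet* through it, and up to two further bits. Its state space may therefore be exponential in the number of datasets. Kivva et al. (2022; 2023) showed that positivity must be assumed in this theory, and gave positive counterexamples.

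It is natural to suspect that the large state spaces are an artifact of the proof. With one observational distribution, fixing the state spaces does not change which effects are exactly identifiable (Chen and Darwiche 2025). Could a few states always suffice to make two indistinguishable models disagree noticeably?

We show that they cannot, and we find the exact number required. For positive models with $z$ datasets and $q$ states per observed variable, our contributions are as follows:

1. For $q\ge2^z+1$, we construct counterexamples whose disagreement approaches the maximum, for every non-g-transportable query.
2. For $q\le2^z$, we construct non-g-transportable queries on which all models with the same data nearly agree. No lower bound on the probabilities and no restriction on the confounders is needed.
3. For every $q\ge3$, we deduce that one additional experiment can take the ambiguity from 1 to nearly 0 without changing the verdict of GTR.

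Appendix A.1 relates these results and their techniques to earlier work.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ over $\mathbf V$ has acyclic directed edges and bidirected edges. We write $\mathcal G[\mathbf A]$ for an induced subgraph and $\mathcal G\setminus\mathbf A$ for $\mathcal G[\mathbf V\setminus\mathbf A]$. The ancestors $An(\cdot)$ of a set include the set itself. A *C-component* is a connected component of the bidirected part of a graph.

Models are semi-Markovian. There is one exogenous variable for each bidirected edge, shared by its endpoints, and a private one for each vertex. They are mutually independent and otherwise unrestricted. Each $V$ has finitely many states and is a function $f_V$ of its parents and its exogenous variables $\mathbf U_V$. A function may ignore some of its arguments. We call the random map $F_V=f_V(\cdot,\mathbf U_V)$ the *response* of $V$. We repeatedly use the fact that **disjoint vertex sets with no bidirected edges between them have independent responses**.

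There are domains $\pi^1,\pi^2,\dots$, and the target is $\pi^*=\pi^1$. In $\pi^i$, the function $f_V$ and the law of $\mathbf U_V$ may differ from the target's only for $V\in\Delta^i$, where $\Delta^1=\emptyset$. A *model* specifies all the domains. Throughout, models are *positive*: $P^i(\mathbf v)>0$ for all $i$ and $\mathbf v$.

For $\mathbf A\subseteq\mathbf V$, let
$$Q[\mathbf A](\mathbf v)=P_{\mathbf v\setminus\mathbf a}(\mathbf a)=\Pr\big(F_V(\mathbf{pa}_V)=v\text{ for all }V\in\mathbf A\big).$$
A *dataset* is a pair $(i,\mathbf Z)$. It supplies $P^i_{\mathbf z}$ for every value $\mathbf z$, that is, $Q^i[\mathbf V\setminus\mathbf Z]$. As in LCB, $z$ denotes the total number of datasets, including observational ones.

We use the following facts about positive models (Tian 2002). The factor $Q[\mathbf A]$ is the product of the factors of the C-components of $\mathcal G[\mathbf A]$. It determines $Q[\mathbf A']$ whenever $\mathbf A'$ is such a C-component or is closed under ancestors in $\mathcal G[\mathbf A]$.

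## 2 Towards Robust Non-Transportability

An *instance* $I$ consists of a diagram, the sets $\Delta^i$, a list of $z\ge1$ datasets, and a query $P^*_{\mathbf x}(\mathbf y\mid\mathbf w)$ with $\mathbf X,\mathbf Y,\mathbf W$ disjoint. It is *g-transportable* if the data determine the query for all finite state spaces. We measure how badly this can fail when the state spaces are fixed.

**Definition 1** (Ambiguity). For $q\ge2$, let
$$\alpha_q(I)=\sup\ \mathrm{TV}\big(P^{*,\mathcal M_1}_{\mathbf x}(\mathbf Y\mid\mathbf w),\ P^{*,\mathcal M_2}_{\mathbf x}(\mathbf Y\mid\mathbf w)\big).$$
The supremum ranges over $\mathbf x,\mathbf w$ and over pairs of positive models that have $q$ states per observed variable and agree on every dataset.

If $\alpha_q(I)\le\varepsilon$, then any such model that fits the data answers the query to within $\varepsilon$. If $\alpha_q(I)=1$, the same data can be compatible with almost disjoint answers. Our main result follows from Theorems 2 and 3 below.

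**Theorem 1.** *For all $z\ge1$ and $q\ge2$, the infimum of $\alpha_q(I)$ over non-g-transportable instances with $z$ datasets is $0$ if $q\le2^z$, and is $1$ if $q\ge2^z+1$.*

Rule 2 of do-calculus lets us move variables from $\mathbf W$ to $\mathbf X$ without changing the query's value. We may therefore assume that the query is *conditionally minimal*: each $W\in\mathbf W$ has a backdoor path to $\mathbf Y$ in $\mathcal G\setminus\mathbf X$ that is active given $\mathbf W\setminus\{W\}$ (Shpitser and Pearl 2006a). Put $\mathbf D=An(\mathbf Y\cup\mathbf W)_{\mathcal G\setminus\mathbf X}$. The next definition restates LCB's s-thicket condition in terms of vertex sets.

**Definition 2** (Blocked Component). A C-component $\mathbf R$ of $\mathcal G[\mathbf D]$ is *blocked* if every dataset $(i,\mathbf Z)$ satisfies at least one of the following:

- (a) $\Delta^i\cap\mathbf R\ne\emptyset$;
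- (b) $\mathbf Z\cap\mathbf R\ne\emptyset$;
- (c) there is a set $\mathbf H$ with $\mathbf R\subsetneq\mathbf H\subseteq\mathbf V\setminus\mathbf Z$ such that $\mathcal G[\mathbf H]$ is a single C-component and $\mathbf H=An(\mathbf R)_{\mathcal G[\mathbf H]}$.

Every $\mathbf H$ as in (c) meets $\mathbf X$. Otherwise $\mathbf H\subseteq\mathbf D$, contradicting the maximality of $\mathbf R$.

**Lemma 1.** *A non-g-transportable instance has a blocked component.*

*Proof.* Suppose that $(i,\mathbf Z)$ violates (a), (b), and (c) for a component $\mathbf R$. Starting from $\mathbf V\setminus\mathbf Z$, alternately pass to the ancestors of $\mathbf R$ and to the C-component containing $\mathbf R$. Each step keeps the factor computable. Since (c) fails, the process ends at $\mathbf R$, and since (a) fails, $Q^i[\mathbf R]=Q^*[\mathbf R]$. If no component is blocked, we thus obtain $Q^*[\mathbf D]$, which has $P^*_{\mathbf x}(\mathbf y,\mathbf w)$ as a marginal. □

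## 3 Maximal Ambiguity above the Threshold

**Theorem 2.** *If an instance with $z$ datasets has a blocked component, then $\alpha_q(I)=1$ for every $q\ge2^z+1$.*

The proof is in Appendix A.2. Each variable has one *check bit* per dataset and a single *payload bit*. The two models differ in a secret bit that is split into parity shares among $\mathbf R$. In every dataset at least one share is withheld. Under the query, all shares are released with high probability, and the payloads reveal the secret through $\mathbf Y$.

The payload is needed only when all check bits are zero, so $2^z+1$ states suffice. The next section shows that not even one of these states can be saved.

## 4 Vanishing Ambiguity below the Threshold

### 4.1 A Family of Diagrams

The instance $I_{z,n}$ has a single domain. For $1\le k\le n$, $1\le l\le2n$, and $1\le j\le z$, its directed edges are
$$B_k\to M_0,\qquad M_{l-1}\to A_{l,j}\to M_l,\qquad M_{2n}\to C\to T\to Y,$$
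$$L_k\to R_k\to N_k\to M_{2k}.$$
Its bidirected edges are
$$Y\leftrightarrow B_1\leftrightarrow L_1\leftrightarrow B_2\leftrightarrow L_2\leftrightarrow\cdots\leftrightarrow B_n\leftrightarrow L_n\leftrightarrow C,$$
$$Y\leftrightarrow R_k,\qquad T\leftrightarrow B_1,\qquad C\leftrightarrow M_0,\qquad C\leftrightarrow M_l,\qquad C\leftrightarrow A_{l,j}.$$
There are $(2z+6)n+4$ vertices. The $M$'s and $A$'s form a chain with $z$ parallel lanes. Experiment $j$ intervenes on all lanes but the $j$th:
$$\mathbf Z_j=\{A_{l,i}:1\le l\le 2n,\ i\ne j\}.$$
The query is $P_{m_0,t}(y,m_{2n})$.

Here $\mathbf D$ consists of all vertices except $M_0$, $C$, $T$, and the $B$'s. The set $\mathbf R=\{Y,R_1,\dots,R_n\}$ is a C-component of $\mathcal G[\mathbf D]$. With $\mathbf N=\{N_1,\dots,N_n\}$, the set $\mathbf H_j=\mathbf V\setminus(\mathbf Z_j\cup\mathbf N)$ satisfies (c) for experiment $j$. Hence $\mathbf R$ is blocked, and $I_{z,n}$ is not g-transportable by Theorem 2.

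**Theorem 3.** *Let $z,n\ge1$ and $q\ge2$.*

*(i) If $q\le2^z$, then $\alpha_q(I_{z,n})\le\sqrt{2nq^3}\,\exp\!\big(-n/(8zq^{2z-1})\big)$.*

*(ii) If $q\le2^{z-1}$, then $\alpha_q(I_{z,n})\le q^2\sqrt{2n}\,e^{-n/(2z)}$. This is at most $2^{-z}$ for $n=8z^2$.*

For the query to be ambiguous, the chain has to carry the influence of the $B$'s along every lane, and it has to be sensitive to every $R_k$. We will see that $2^z$ states cannot do both.

We write $Y_t=F_Y(t)$. The vectors $B$, $L$, and $R$ collect the natural values of the $B_k$, the $L_k$, and the $R_k=F_{R_k}(L_k)$. Let $\mathbf J_{j,k}$ consist of $C$, all the $M$'s, the $A$'s of lane $j$, and the $B_i,L_i$ with $i>k$. The next lemma, Proposition 1, and Lemma 4 are proved in Appendix A.3.

**Lemma 2.** *The data determine every $Q[\mathbf H_j]$ and $Q[\mathbf J_{j,k}]$. They also determine the single-vertex factors of $T$ and of all the $A$'s, $M$'s, $N$'s and $L$'s, the law of $(L,R)$, and the law of $(Y_t,R_{-k})$ for each $k$.*

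Let $\xi$ collect the responses of the $N$'s, the $A$'s, and $M_1,\dots,M_{2n}$. These responses are mutually independent, and $\xi$ is independent of $(Y_t,R)$. Under $do(m_0,t)$ we have
$$(Y,M_{2n})=(Y_t,\Phi_\xi(R))\tag{1}$$
for a map $\Phi_\xi$. The kernel $\Pr(\Phi_\xi(r)=m)$ is a sum of products of single-vertex factors, so the data determine it.

### 4.2 Forgetful Models

A *probe* for experiment $j$ is a product distribution $\rho$ on the values of $\mathbf Z_j\cup\mathbf N$. Fix the responses, feed $B=b$ to $M_0$, and draw the values of $\mathbf Z_j\cup\mathbf N$ from $\rho$. Let $h(c\mid b)$ be the probability that the chain then outputs $C=c$. Thus $h$ is a random kernel, determined by the responses of $C$, the $M$'s, and the $A$'s of lane $j$. Put
$$\delta=\max_{b,b'}\mathrm{TV}\big(h(\cdot\mid b),h(\cdot\mid b')\big).$$

**Definition 3** (Forgetfulness). A model is *$\eta$-forgetful* if $\mathbb E\delta\le\eta$ for some experiment and some probe.

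In a forgetful model, one experiment can be reweighted to estimate the query almost without bias. However, the data need not reveal which experiment this is, and two models may be forgetful in different experiments. The bidirected path through the $L$'s is there to handle this difficulty.

**Proposition 1.** *If two $\eta$-forgetful $q$-state models agree on the data, their answers to the query differ by at most $q^{3/2}(n\sqrt\eta+2^{-n})^{1/2}$ in total variation. Their experiments and probes may differ.*

### 4.3 Counting States

*Block $k$* consists of $M_{2k-1}$, $M_{2k}$, and all $A_{2k-1,j}$ and $A_{2k,j}$. Its input is the value $m$ of $M_{2k-2}$. Fix its responses. Let $O^1_j(m)$ and $O^2_j(m)$ be the sets of values that $M_{2k-1}$ and $M_{2k}$ can take when lane $j$ follows its responses, while the other lanes and $N_k$ are set arbitrarily.

The block is *$j$-scrambling* if $O^2_j(m)\cap O^2_j(m')\ne\emptyset$ for all $m,m'$. It is *deaf* if, when all lanes follow their responses, $M_{2k}$ does not depend on $N_k$ for any input.

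**Lemma 3.** *If $q\le2^z$, every block is deaf or is $j$-scrambling for some $j$.*

*Proof.* Suppose that it is not $j$-scrambling for any $j$. Choose inputs $m_j^0,m_j^1$ with $O^2_j(m_j^0)\cap O^2_j(m_j^1)=\emptyset$. The sets $O^1_j(m_j^0)$ and $O^1_j(m_j^1)$ are disjoint too, since a common value would have a common continuation. For $s\in\{0,1\}^z$ and $r\in\{1,2\}$, define the cell
$$O^r[s]=\bigcap_jO^r_j(m_j^{s_j}).$$
For each $r$, the $2^z$ cells are pairwise disjoint.

Setting each $A_{2k-1,j}$ to its response to $m_j^{s_j}$ produces an element of $O^1[s]$. Next, suppose that $M_{2k-1}\in O^1[s]$ and that every $A_{2k,j}$ follows its response. Then $M_{2k}\in O^2[s]$, whatever the value of $N_k$. Hence all cells are nonempty.

There are at most $2^z$ states, so at both levels the cells are singletons and cover the state space. It follows that $M_{2k-1}$ alone determines $M_{2k}$. □

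With one bit fewer, a better choice of probe makes the chain forget much faster.

**Lemma 4.** *If $q\le2^{z-1}$, every model is $q^2e^{-2n/z}$-forgetful.*

*Proof of Theorem 3.* (i) Take two models that agree on the data. In a given model, let $d_k$ and $s_{k,j}$ be the probabilities that block $k$ is deaf and $j$-scrambling, respectively. Different blocks have independent responses, and $d_k+\sum_js_{k,j}\ge1$ by Lemma 3.

Suppose first that one of the models has $\sum_kd_k\ge n/2$. The kernel of $\Phi_\xi$ is the same in both models, so we may evaluate (1) for both with an independent $\xi$ drawn from this one. If block $k$ is deaf in $\xi$, then $\Phi_\xi$ ignores $R_k$. By Lemma 2, the two laws of $(Y_t,\Phi_\xi(R))$ then coincide. The answers therefore differ by at most $\prod_k(1-d_k)\le e^{-n/2}$, which is within the claimed bound.

Otherwise, each model has a $j$ with $\sum_ks_{k,j}\ge n/(2z)$. Use the uniform probe for that experiment. A block receives $2z-1$ probe values, so each reachable output has probability at least $\kappa=q^{1-2z}$. In the transition kernel of a $j$-scrambling block, any two rows are thus at distance at most $1-\kappa$. The largest distance between rows is submultiplicative (Dobrushin 1956), so
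$$\mathbb E\delta\le\prod_k(1-\kappa s_{k,j})\le e^{-\kappa n/(2z)}=:\eta .$$
Proposition 1, together with $2^{-n}\le n\sqrt\eta$, gives the bound.

(ii) Apply Proposition 1 with the $\eta$ of Lemma 4. Here $z\ge2$, so again $2^{-n}\le n\sqrt\eta$. For $n=8z^2$, the bound is at most $z(4e^{-4})^z\le2^{-z}$. □

**Corollary 1.** *For every $q\ge3$ and $\varepsilon>0$, there is a single-domain, non-g-transportable instance with $\lceil\log_2q\rceil$ experiments and $\alpha_q\le\varepsilon$, in which deleting any one experiment raises $\alpha_q$ to $1$.*

*Proof.* Take $I_{z,n}$ with $z=\lceil\log_2q\rceil$ and $n$ large. After a deletion, $\mathbf R$ is still blocked and $q\ge2^{z-1}+1$, so Theorem 2 applies. □

## 5 Conclusions

We determined how far the counterexamples for g-transportability can be compressed within positive semi-Markovian models. With $2^z+1$ states, their disagreement can always approach the maximum (Thm. 2). With one state fewer, there is no positive lower bound on the disagreement that holds for all diagrams (Thm. 3). For exact transport, each component factor is obtained from a single dataset or not at all. For approximate transport, datasets that are useless separately can be nearly decisive together (Cor. 1).

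The threshold is a worst case over diagrams, and particular diagrams may have large ambiguity below it. Our bounds concern exact input distributions rather than finite samples, and we do not claim that the ambiguity of $I_{z,n}$ is zero. We leave open whether diagrams of size polynomial in $z$ suffice when $q=2^z$.

## A Appendices

### A.1 Relationships to Earlier Work

Theorem 2 refines the constructions of Shpitser and Pearl (2006b) and of Lee, Correa, and Bareinboim (2019; 2020). The parity checks along hedges, the roots that close after a failed check or a change of domain, and the use of a backdoor path all come from those works. Positive counterexamples were already given by Kivva et al. (2022; 2023). The pruning in Lemma 5 is a standard step in proofs of the completeness of d-separation (Geiger and Pearl 1990). What Theorem 2 adds is the optimal state count together with disagreement tending to 1.

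Bounds computed from given data go back to work such as Balke and Pearl (1997). Zhang, Tian, and Bareinboim (2022) treat general discrete diagrams, and Jiang, Wei, and Kocaoglu (2023) narrow the bounds by limiting the entropy of the confounder. Theorem 3 instead holds uniformly over the data and leaves the confounders unrestricted. The idea that an observed variable with few states is a bottleneck for dependence appears in Finkelstein et al. (2021), who derive inequality constraints from it. The notion of scrambling is due to Hajnal (1958).

### A.2 Construction of a Counterexample with $2^z+1$ States

Fix a blocked component $\mathbf R$ and $0<\varepsilon<1$. We construct two models, indexed by $\theta\in\{0,1\}$. A *rare* bit equals 1 with probability $\varepsilon$. All exogenous bits introduced below are independent.

**States.** A state is a pair $(\sigma,\beta)\in\{0,1\}^z\times\{0,1\}$ with $\beta=0$ whenever $\sigma\ne0$. We label the states so that every coordinate of $\mathbf x$ and $\mathbf w$ is $(0,0)$. If $q>2^z+1$, we split one state with $\sigma\ne0$ into several, using a private uniform choice that the children ignore.

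**Check bits.** For each dataset $j$ satisfying (c), fix a set $\mathbf H_j$ as in Definition 2 and put $\mathbf K_j=\mathbf H_j\setminus\mathbf R$. Choose:

- a vertex $X_j\in\mathbf K_j\cap\mathbf X$;
- a child $ch_j(V)\in\mathbf H_j$ of each $V\in\mathbf K_j$;
- a set $\mathcal E_j$ of bidirected edges of $\mathcal G[\mathbf H_j]$ that forms a spanning tree once $\mathbf R$ is contracted to a point.

For the other datasets, $\mathbf K_j$ and $\mathcal E_j$ are empty. Each $e\in\mathcal E_j$ carries a rare bit $u_{j,e}$. For $V\in\mathbf K_j$, set
$$\sigma_j(V)\leftarrow\mathbf 1_{V=X_j}\oplus\bigoplus_{ch_j(V')=V}\sigma_j(V')\oplus\bigoplus_{e\in\mathcal E_j,\ e\ni V}u_{j,e}.\tag{2}$$
For $V\notin\mathbf K_j$, let $\sigma_j(V)$ be a private rare bit.

A vertex $V\in\mathbf R$ is *open* if, for every $j$, all $\sigma_j(V')$ with $ch_j(V')=V$ and all $u_{j,e}$ with $e\ni V$ are zero. In a domain with $V\in\Delta^i$, we declare that $V$ is never open. This is the only difference between domains.

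**Routing.** Let $\Gamma$ be the set of vertices reachable from $\mathbf R$ by directed paths in $\mathcal G[\mathbf D]$, possibly of length zero, on which only the last vertex may lie in $\mathbf Y\cup\mathbf W$. Obtain $\mathcal G'$ from $\mathcal G[\mathbf D]$ by replacing each bidirected edge with a latent common parent and deleting the edges out of $\mathbf W$.

A *connection* is a simple path $\mathcal P$ in $\mathcal G'$ from some $V_0\in\Gamma$ to some $Y_0\in\mathbf Y$, together with a directed path from each collider of $\mathcal P$ to $\mathbf W$. We call these directed paths *tails*. They may have length zero.

**Lemma 5.** *If $\Gamma\cap\mathbf Y=\emptyset$, there is a connection in which $\mathcal P$ meets $\Gamma$ only at $V_0$ and its first edge points into $V_0$. Moreover, its tails are pairwise disjoint, avoid $\Gamma$, and meet $\mathcal P$ only at their own colliders.*

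*Proof.* Since $\mathbf R\subseteq\mathbf D$, the set $\Gamma$ contains a vertex of $\mathbf W$. Conditional minimality gives a connection starting there. Among all connections, take one that minimizes the sum of the lengths of the path and its tails.

If $\mathcal P$ met $\Gamma$ again, we could truncate it. As $\Gamma$ is closed under children in $\mathcal G'$, the first edge must point into $V_0$.

Suppose that the tail of a collider $K$ first returns to $\Gamma\cup\mathcal P$ at $K'$. If $K'\in\Gamma$, start the path at $K'$ and follow the tail backwards to $K$. Otherwise, replace the part of $\mathcal P$ between $K$ and $K'$ by this tail segment, and give $K'$ the rest of the tail if it is now a collider. Either change shortens the connection.

Finally, suppose that two tails meet. Let $K'$ be the first vertex of one that lies on the other. Replace the part of $\mathcal P$ between their colliders by the two segments ending at $K'$, and keep one remainder as the tail of $K'$. This also shortens the connection. □

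If $\Gamma\cap\mathbf Y\ne\emptyset$ (*Case 1*), choose $V_0\in\Gamma\cap\mathbf Y$ and use no connection. Otherwise (*Case 2*), use the connection of Lemma 5. Each $V\in\Gamma\setminus(\mathbf Y\cup\mathbf W)$ has a child in $\Gamma$. Choose one such child $nx(V)$, in such a way that iterating $nx$ leads from some $R_0\in\mathbf R$ to $V_0$.

**Payload bits.** Put a fair bit on each edge of a bidirected spanning tree of $\mathbf R$. The *share* of $V\in\mathbf R$ is the exclusive-or of its incident bits, with $\theta$ added at $R_0$. The shares are uniform subject to having parity $\theta$, so any proper subset of them consists of independent fair bits.

If $\sigma(V)\ne0$, then $\beta(V)=0$. Otherwise, $\beta(V)$ is the exclusive-or of a private rare bit and all applicable terms below:

1. the payloads $\beta(V')$ with $nx(V')=V$;
2. if $V\in\mathbf R$, its share when it is open, and a private fair bit when it is not;
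3. if $V$ lies on the connection, the payloads of its parents along the edges of the connection, or a private fair bit if it has no such parent.

The payload of a latent vertex on $\mathcal P$ is a new fair bit on the corresponding bidirected edge.

*Proof of Theorem 2.*

*Positivity.* By (2), the bits $\sigma_j$ on $\mathbf K_j$ correspond bijectively to the parities of the incident $u_{j,e}$ at the non-root vertices of a tree. Any such parities can be realized by solving from the leaves. Hence every pattern of check bits has positive probability. The private rare bits then realize every admissible pattern of payloads.

*Agreement.* Consider dataset $j$ at any value of its intervention. Condition on the exogenous bits used for the check bits, which fixes the set of open vertices. Under (a) or (b), some share is not used. Under (c), no vertex of $\mathbf K_j$ is intervened on, and summing (2) over $\mathbf K_j$ gives
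$$\bigoplus_{ch_j(V')\in\mathbf R}\sigma_j(V')\ \oplus\bigoplus_{e\in\mathcal E_j,\ e\cap\mathbf R\ne\emptyset}u_{j,e}=1.$$
So some vertex of $\mathbf R$ is not open, and again a share is not used. Since $\theta$ enters only through the shares, the dataset does not depend on $\theta$.

*Disagreement.* Set $\varepsilon=0$ for the moment, and apply $do(\mathbf x)$ in the target. The parents of $\mathbf D$ lie in $\mathbf D\cup\mathbf X$, and no $X_j$ lies in $\mathbf D$. By induction, all check bits on $\mathbf D$ vanish, and all of $\mathbf R$ is open. Now sum the payload equations over $\Gamma$.

In Case 1, the payloads on $\Gamma\cap(\mathbf Y\cup\mathbf W)$ have parity $\theta$. Given $\mathbf W=\mathbf w$, those on $\Gamma\cap\mathbf Y$ therefore have parity $\theta$.

In Case 2, the same sum shows that, given $\mathbf W=\mathbf w$, the neighbor of $V_0$ on $\mathcal P$ has payload $\theta$. Each tail copies its collider's payload to $\mathbf W$, so the two neighbors of each collider have equal payloads. Hence all non-colliders of $\mathcal P$ other than $V_0$ have equal payloads, and $\beta(Y_0)=\theta$.

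In both cases, a fixed function of $\mathbf Y$ equals $\theta$ whenever $\mathbf W=\mathbf w$. This event has positive probability in both models. It occurs when $R_0$ has share $\theta$, the other shares are zero, and every source of $\mathcal P$ (if there is a connection) has payload $\theta$.

All joint probabilities are polynomials in $\varepsilon$. As $\varepsilon\downarrow0$, the distance between the two conditional effects therefore tends to 1. □

### A.3 Remaining Proofs

*Proof of Lemma 2.* The C-components of $\mathcal G\setminus\mathbf Z_j$ are $\mathbf H_j$ and the singletons $\{N_k\}$. We continue inside $\mathcal G[\mathbf H_j]$.

- The ancestors of an $M_l$, an $A_{l,j}$, or an $L_k$ contain none of its bidirected neighbors. Each of these vertices is thus a C-component of its own ancestral set.
- Among the ancestors of $T$, its C-component is $\{T,B_1\}$, in which $\{T\}$ is ancestral.
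- The set of all $L$'s and $R$'s is ancestral, which gives the law of $(L,R)$.
- The ancestors of $\mathbf J_{j,k}$ are $\mathbf J_{j,k}\cup\{B_1,\dots,B_k\}$, and $\mathbf J_{j,k}$ is a C-component of this set.
- Deleting $L_k$ and $R_k$ leaves an ancestral set. In it, the C-component of $Y$ consists of $\mathbf R\setminus\{R_k\}$, $T$, $B_{\le k}$, and $L_{<k}$. Deleting the $B$'s from this component leaves an ancestral set, which has $\mathbf R\setminus\{R_k\}$ as a C-component.

Summing $Q[\mathbf R\setminus\{R_k\}]\prod_{i\ne k}Q[\{L_i\}]$ over the values of these $L_i$ gives the law of $(Y_t,R_{-k})$. □

*Proof of Proposition 1.* We may assume $\eta\le1$. Write $\mathbb E_i$ for expectation in $\mathcal M_i$. Fix a state $y$, and let $p_i(r)=\Pr_i(Y_t=y\mid R=r)$. Inner products of these functions are taken under the common law of $R$.

Take the experiment $j$ and the probe $\rho$ for which $\mathcal M_1$ is forgetful, and use them to define $h$ in *both* models. Let $\tau(c)=\Pr(F_T(c)=t)$, which is positive and common to both models. Define
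$$\omega_c=\frac{\mathbf 1\{F_T(c)=t\}}{\tau(c)},\qquad\psi=\sum_ch(c\mid B)\,\omega_c .$$
Each $\omega_c$ has mean 1. Since $B_1$ is the only bidirected neighbor of $T$, each $\omega_c$ is independent of $(h,Y_t,L,F_R)$, where $F_R=(F_{R_1},\dots,F_{R_n})$.

The quantity $\mathbb E_i[\psi\,\mathbf 1\{Y_t=y,R=r\}]$ does not depend on $i$. Indeed, it is obtained from $Q[\mathbf H_j]/\tau(c)$ at $T=t$ by summing over the values of $\mathbf H_j\setminus(\mathbf R\cup\{T\})$ and averaging over $\rho$.

*Step 1: the weight $\psi$ is almost unbiased in $\mathcal M_1$.* Fix a value $b^\circ$ of $B$, and consider $\mathbb E_1[\psi\,\mathbf 1\{Y_t=y\}p_2(R)]$. Replacing $h(c\mid B)$ by $h(c\mid b^\circ)$ changes it by at most $\sum_c\mathbb E_1[\delta\,\omega_c]\le q\eta$. After the replacement, the $\omega_c$ average out and $\sum_ch(c\mid b^\circ)=1$. Therefore
$$\big|\mathbb E_1[\psi\,\mathbf 1\{Y_t=y\}p_2(R)]-\langle p_1,p_2\rangle\big|\le q\eta.\tag{3}$$

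*Step 2: bounds on the bias in $\mathcal M_2$.* Let $\mathcal H$ be the space of real functions of $(L,F_R)$, with the $L^2$ norm of $\mathcal M_2$. For $f\in\mathcal H$, put
$$\Lambda(f)=\mathbb E_2[(\psi-1)\,\mathbf 1\{Y_t=y\}\,f].$$
Since $0\le\psi\le\sum_c\omega_c$, the conditional mean of $\psi$ given $(Y_t,L,F_R)$ lies in $[0,q]$. Hence
$$|\Lambda(f)|\le q\|f\|.\tag{4}$$
We claim that, for each $k$,
$$|\Lambda(f)|\le q\sqrt\eta\,\|f\|\quad\text{if $f$ does not depend on }L_k.\tag{5}$$
To see this, define
$$g(c\mid b_{\le k},\ell_{>k})=\mathbb E_i\big[h(c\mid b_{\le k},B_{>k})\ \big|\ L_{>k}=\ell_{>k}\big].$$
This kernel is the same for $i=1,2$. It is obtained from $Q[\mathbf J_{j,k}]$ by summing out the vertices of $\mathbf J_{j,k}$ other than $C$ and $L_{>k}$, averaging over $\rho$, and dividing by $\Pr(L_{>k}=\ell_{>k})$. Let
$$e(\ell_{>k})=\max_{c,\,b_{\le k}}\big|g(c\mid b_{\le k},\ell_{>k})-g(c\mid b^\circ_{\le k},\ell_{>k})\big|.$$
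Computing in $\mathcal M_1$ gives $e(L_{>k})\le\mathbb E_1[\delta\mid L_{>k}]\le1$. The law of $L$ is common to both models, so $\mathbb E_2[e^2]\le\eta$.

No bidirected edge joins $\mathbf J_{j,k}$ to $B_{\le k}$, $L_{<k}$, $T$, or $\mathbf R$. Moreover, $f$ does not involve $L_k$, and it involves the responses of $\mathbf J_{j,k}$ only through $L_{>k}$. We may therefore replace $h(c\mid B)$ by $g(c\mid B_{\le k},L_{>k})$ in $\Lambda(f)$ without changing its value.

If we further replace $B_{\le k}$ by $b^\circ_{\le k}$, the $\omega_c$ average out and the expression becomes zero. This last replacement costs at most
$$\sum_c\mathbb E_2[\omega_c\,e\,|f|]=q\,\mathbb E_2[e\,|f|]\le q\sqrt\eta\,\|f\|,$$
which proves (5).

*Step 3: $p_2(R)$ is almost a sum of functions covered by (5).* The $2n$ variables $L_k,F_{R_k}$ are mutually independent. Thus $\mathcal H$ is the tensor product of the spaces of functions of $(L_k,F_{R_k})$. On the $k$th factor, let $\mathsf E_k$ average out $L_k$, and let $\Pi_k$ be conditional expectation given $R_k$. Both are orthogonal projections, so
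$$\|(I-\mathsf E_k)\Pi_k\mathsf E_k\|=\|(I-\mathsf E_k)(\Pi_k-\tfrac12I)\mathsf E_k\|\le\tfrac12.\tag{6}$$

Let $\gamma=\Pr_2(Y_t=y\mid L,F_R)$. It does not depend on $L$, because $L$ is independent of $(Y_t,F_R)$. Consequently,
$$f_0:=p_2(R)=\Big(\prod_k\Pi_k\Big)\gamma=\Big(\prod_k\Pi_k\mathsf E_k\Big)\gamma .$$
Put $f_k=(I-\mathsf E_k)f_{k-1}$, so that $f_0=f_n+\sum_k\mathsf E_kf_{k-1}$. Operators on different factors commute, so (6) gives $\|f_n\|\le2^{-n}$. Each $\mathsf E_kf_{k-1}$ has norm at most 1 and does not depend on $L_k$. By (4) and (5),
$$|\Lambda(f_0)|\le q(2^{-n}+n\sqrt\eta).\tag{7}$$

*Step 4: comparing the models.* We have
$$\Lambda(f_0)=\mathbb E_2[\psi\,\mathbf 1\{Y_t=y\}p_2(R)]-\langle p_2,p_2\rangle,$$
and the expectation here is the same in both models. Combining (3) and (7) yields
$$|\langle p_1-p_2,p_2\rangle|\le q(\eta+n\sqrt\eta+2^{-n})\le2q(n\sqrt\eta+2^{-n}).$$
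Now exchange the two models, and use the experiment and probe for which $\mathcal M_2$ is forgetful. This gives the same bound for $|\langle p_1-p_2,p_1\rangle|$. Hence
$$\|p_1-p_2\|^2\le4q(n\sqrt\eta+2^{-n}).$$
The distance between the two laws of $(Y_t,R)$ is at most half the sum of $\|p_1-p_2\|$ over the $q$ states $y$. This is at most $q^{3/2}(n\sqrt\eta+2^{-n})^{1/2}$. By (1), the two answers arise from these laws through the same kernel, which cannot increase the distance. □

*Proof of Lemma 4.* Let the probe hold each $N_k$ at a fixed value. For each layer $l$, consider the following finite game with $z$ players. Player $j$ chooses a pair of states $(a_j^0,a_j^1)$. A uniform $s\in\{0,1\}^z$ is drawn, and the output is $F_{M_l}(a_1^{s_1},\dots,a_z^{s_z})$. For a fixed response $F_{M_l}$, let $\lambda_j$ be the distance between the laws of the output given $s_j=0$ and given $s_j=1$. The payoff of player $j$ is the mean of $\lambda_j$ over $F_{M_l}$.

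For a fixed response, the best guess of $s_j$ from the output errs with probability $(1-\lambda_j)/2$. All $z$ guesses are correct with probability at most $q/2^z\le1/2$. The union bound gives $\sum_j(1-\lambda_j)\ge1$.

Every finite game has a mixed equilibrium (Nash 1951). Take one, with payoffs $v_{l,j}$, so that $\sum_j(1-v_{l,j})\ge1$. Summing over the $2n$ layers, we find a $j$ with $\sum_l(1-v_{l,j})\ge2n/z$.

In experiment $j$, let the probe set each $A_{l,i}$ with $i\ne j$ to a uniform member of a pair drawn from player $i$'s equilibrium strategy. Player $j$ cannot gain by deviating, and total variation is convex. Hence any two values of $A_{l,j}$ yield laws of $M_l$ at expected distance at most $v_{l,j}$. The response of $A_{l,j}$ is independent of $F_{M_l}$, so the random kernel $K_l$ from $M_{l-1}$ to $M_l$ satisfies
$$\mathbb E\,\mathrm{TV}\big(K_l(m,\cdot),K_l(m',\cdot)\big)\le v_{l,j}\quad\text{for all }m,m'.$$

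Given the kernels, run two copies of the chain from two values of $M_0$, coupling them maximally at each layer. The pair of states before layer $l$ is independent of $K_l$. The probability that the copies differ at the end is therefore at most $\prod_lv_{l,j}\le e^{-2n/z}$. Summing over the at most $q^2$ pairs of initial values gives $\mathbb E\delta\le q^2e^{-2n/z}$. □
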